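# HOW MANY BITS DOES A REMAINING PRIVACY BUDGET NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The requests that still fit under a privacy cap need not be described by any one residual experiment. We determine how much information does describe them. The spend may be any composition of $(\varepsilon_i,\delta_i)$ and Gaussian privacy guarantees. Every feasible request must be accepted, and no accepted request may exceed the cap's privacy profile by more than $\eta$. Under a two-output cap, such as pure differential privacy, $O(\log(1/\eta))$ bits suffice. Under every other cap, the optimal number of bits is

$$\exp\Big((1+o(1))\sqrt{2\log\varphi\cdot\log(1/\eta)}\Big),$$

where $\varphi$ is the golden ratio. This is smaller than every power of $1/\eta$ and does not depend on the number of past releases. In contrast, an accountant that handles arbitrary privacy-loss distributions needs $\Omega(\eta^{-1/2})$ bits. A deterministic online accountant attains the bound by storing a few releases and replacing the rest with power sums. The lower bound hides information in high moments of a lattice random walk. Together they also determine the one-pass memory needed for optimal composition.

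## 1 INTRODUCTION

A curator who passes a privacy budget to the next analyst would like to send something shorter than the record of all earlier releases. The message should let the analyst decide whether a proposed release fits under the cap. Subtracting privacy parameters gives a short message but rejects feasible requests. Sending the whole record loses nothing, but its length is unbounded.

Anonymous (2026) formalized this problem with binary experiments. For a spend $C$ and a cap $B$, a request $R$ is feasible when $C\otimes R\preceq_{\mathrm B}B$. That paper asks whether the feasible requests are exactly those below one residual experiment. Its Theorem 1 shows that this holds at all feasible caps only when the spend has at most one finite privacy-loss value. A single randomized response already violates the condition. Some other representation is needed, and we ask how short it can be.

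A finite message requires a tolerance, which we take to be an additive error $\eta$ in the privacy profile. Numerical accountants reach this accuracy with tables whose length is polynomial in $1/\eta$. For spends composed of the standard guarantees, we show that the correct scale is

$$\Psi=\Psi(\eta)=\exp\sqrt{2\log\varphi\cdot\log(1/\eta)},\qquad \varphi=\frac{1+\sqrt5}{2}.$$

Our main result covers all caps (Theorem 1). A two-output cap leaves a budget that is one number. Every other cap, including approximate and Gaussian differential privacy, leaves a budget of $\Psi^{1+o(1)}$ bits. The compression comes from the product structure of the spend. Each release damps the Fourier transform of the privacy loss. Once a few releases have been recorded, the others act on the surviving frequencies through a low-dimensional family of polynomials.

The same bound is attained online (Theorem 3). It can also be attained by a substitute history with few distinct entries, which an existing accountant can read (Corollary 4). The lower bound persists for randomized algorithms that only check whether a stream of $(\varepsilon_i,\delta_i)$ guarantees composes to a fixed $(\varepsilon,\delta)$ guarantee (Theorem 5).

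## 2 RELATED WORK

Kairouz et al. (2015) and Murtagh & Vadhan (2018) identify the optimal composition of differential privacy (DP) guarantees. The latter prove that exact evaluation is #P-complete and give a polynomial-time approximation. Gopi et al. (2021) compose discretized privacy losses. Ghazi et al. (2022) make the grid size polylogarithmic in the number of releases, but it remains proportional to the inverse error in $\varepsilon$. Doroshenko et al. (2022) and Feng et al. (2024) give other discretizations. These discretizations handle general loss distributions, so Proposition 2 forces them to have polynomial size. Zhu et al. (2022) work with characteristic functions, and Su et al. (2026) accelerate discrete Gaussian accounting by discarding negligible quadrature nodes. We know of no earlier subpolynomial bound for heterogeneous composition. The memory lower bounds of Epasto et al. (2026) concern private algorithms rather than their accountants.

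Regehr et al. (2026) study filters whose state is a residual experiment, and Anonymous (2026) determines when such a state can be complete at every cap. We keep the latter's admission rule and allow any encoding. That rule describes composition with privacy parameters fixed in advance. It need not be a valid filter when parameters depend on earlier outputs (Regehr et al., 2026; Tran et al., 2026).

The closest mathematical results are covers for sums of independent integer variables. Daskalakis & Papadimitriou (2015) match moments. Diakonikolas et al. (2016) use Fourier sparsity and Taylor expansion of the log-transform, both of which we adopt. Their description length is linear in the range of a summand, which here would be polynomial in $1/\eta$. Splitting coefficients into a structured part and a few exceptions is the theme of inverse Littlewood–Offord theory (Tao & Vu, 2009). A low-rank core with exceptions also appears in knapsack counting (Chen et al., 2026). Our count of exceptions combines the standard dissociated-set argument with disjoint layers, as in graph sparsification (Koutis, 2014); Hsieh et al. (2025) prove a related bound for Cayley graphs. The sharp exponent comes from balancing rank against polynomial degree at each frequency scale.

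## 3 LEDGERS AND ENCODED BUDGETS

A binary experiment $E=(P,Q)$ consists of the output laws on two neighboring datasets. We write $E\preceq_{\mathrm B}E'$ when $E$ is a post-processing of $E'$, and $\otimes$ for independent composition. The experiment $R_{\varepsilon,\delta}$ reveals the hypothesis with probability $\delta$ and otherwise applies randomized response with parameter $\varepsilon$. A pair satisfies $(\varepsilon,\delta)$-DP in both directions exactly when it lies below $R_{\varepsilon,\delta}$ (Kairouz et al., 2015). Put $R_\varepsilon=R_{\varepsilon,0}$ and $G_\mu=(N(\mu,1),N(0,1))$.

A *ledger* is a finite list of entries $R_{\varepsilon_i,\delta_i}$ and $G_{\mu_i}$. Its *spend* $C$ is their product, and its *weight* is $\sum\varepsilon_i^2+\sum\mu_i^2$. Logarithms are natural, and $\lambda=\log(1/\eta)$. Asymptotic statements refer to $\eta\to0$ with the cap or weight bound fixed.

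Let $L_E=\log(dP/dQ)$ be the privacy loss. The *profile* of $E$ is

$$h_E(x)=\int(dP-x\,dQ)_+=\mathbb E_P(1-xe^{-L_E})_+,\qquad h_E(0)=1.$$

It is convex, nonincreasing, at least $(1-x)_+$, and 1-Lipschitz in $\log x$. Moreover, $E\preceq_{\mathrm B}E'$ if and only if $h_E\le h_{E'}$ everywhere (Blackwell, 1953).

An *$\eta$-budget* for a cap $B$ encodes each ledger with $C\preceq_{\mathrm B}B$ as a string of a fixed number of bits. A decoder sees the string and an arbitrary request experiment $R$, and must satisfy

$$C\otimes R\preceq_{\mathrm B}B\ \Longrightarrow\ R\text{ is accepted}\ \Longrightarrow\ h_{C\otimes R}\le h_B+\eta .$$

Let $\operatorname{bits}_B(\eta)$ be the least possible length.

### 3.1 Profiles and signed sums

Losses add under composition, so

$$h_{C\otimes R}(x)=\mathbb E_P\big[h_C(xe^{-L_R})\big].\tag{1}$$

A uniform approximation to $h_C$ therefore serves all requests and all caps.

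For a ledger, put

$$\mu^2=\sum\mu_i^2,\qquad \theta=\prod(1-\delta_i),\qquad \rho=\frac{\mu^2}{8}+\sum\log\cosh\frac{\varepsilon_i}{2},\qquad \alpha=\theta e^{-\rho}.$$

Let $X=\mu Z+\sum\sigma_i\varepsilon_i$, with independent uniform signs $\sigma_i$ and an independent standard normal $Z$. Then $\mathbb Ee^{\pm X/2}=e^\rho$. The finite part of the $P$-law of $L_C$ is $\alpha e^{\ell/2}\Pr(X\in d\ell)$: this holds for each entry and is preserved by convolution. Integrating $\min(1,e^{u-\ell})$ gives

$$1-h_C(e^u)=\alpha e^{u/2}\,\mathbb Ee^{-|X-u|/2}.\tag{2}$$

The Fourier form of (2) is familiar from option pricing (Lewis, 2001). Its kernel has transform $1/(t^2+1/4)$, so an error at frequency $t$ is discounted by about $t^{-2}$.

## 4 THE SIZE OF A REMAINING BUDGET

Call a cap *two-output* if it is Blackwell equivalent to an experiment with at most two outputs. Pure DP caps are two-output. The caps $R_{\varepsilon,\delta}$ with $0<\delta<1$ and $G_\mu$ with $\mu>0$ are not.

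**Theorem 1 (Budget size).** *If $B$ is two-output, then $\operatorname{bits}_B(\eta)=O(\log(1/\eta))$. For every other binary experiment $B$,*

$$\operatorname{bits}_B(\eta)=\Psi(\eta)^{1+o(1)}.$$

*The lower bound holds even for ledgers of pure DP entries and requests with three outputs.*

Outside the two-output class, the shape of the cap affects only the $o(1)$ term. No encoding of polylogarithmic length works there. In particular, polylogarithmically many Rényi divergences, each stored with polylogarithmically many digits, cannot preserve admission decisions.

The upper bound uses the fact that the spend is a composition of standard guarantees.

**Proposition 2.** *Suppose $B$ is not two-output. An $\eta$-budget that handles every finite-output spend $C\preceq_{\mathrm B}B$ needs $\Omega(\eta^{-1/2})$ bits.*

An informal count explains the golden ratio. Suppose $K$ entries have parameters in a lattice with $d$ generators. Their signed sum occupies about $K^{d/2}$ points, so its lattice structure appears in the profile at scale $K^{-d}$. A unit change in a moment of degree $k$ is smaller by a further factor $K^{-k/2}$. It is visible when $K^{d+k/2}\lesssim1/\eta$. Since $\varphi^{-1}+\varphi^{-2}=1$, the binomial theorem bounds the number of moments by

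$$\binom{k+d}{k}\le\varphi^{k+2d},\tag{3}$$

with asymptotically equal logarithms when $k/d\to\varphi$. Equating the number of visible moments with $K$ gives $K\approx\Psi$. The next two sections make each direction precise, and Appendix A.5 completes the proof of Theorem 1.

## 5 AN ONLINE ACCOUNTANT

**Theorem 3 (Online compression).** *Fix $V>0$. A deterministic algorithm reads a ledger of weight at most $V$ and length at most $n$ in one pass, retaining $\Psi^{1+o(1)}+O(\log n)$ bits between entries. After any prefix, with spend $C$, it can output $\Psi^{1+o(1)}$ bits that determine a function $\tilde h$ with*

$$\sup_{x\ge0}|\tilde h(x)-h_C(x)|\le\eta/2.$$

*Each update takes time $\eta^{-O(1)}\operatorname{polylog}n$, with parameters read to $O(\log(n/\eta))$ bits.*

The summary does not depend on the cap. For an $(\varepsilon,\delta)$ cap, testing against $\delta-e^\varepsilon\eta$ in place of $\delta$ makes every accepted request exactly safe.

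### 5.1 Live frequencies and quiet entries

Set

$$\Lambda=\lceil\lambda\rceil,\qquad N=\lceil\eta^{-14}\rceil,\qquad \Gamma=\{0,\tfrac1N,\dots,\tfrac{N-1}N\},\qquad \xi=\eta e^{-\lambda^{3/4}},$$

and let $T_*$ be the least power of two that is at least $\eta^{-2}$. The accountant keeps running values of $\theta$, $\rho$ and

$$v=\mu^2+\sum_{\varepsilon_i<\eta^5}\varepsilon_i^2 .$$

At most $V\eta^{-10}$ entries have $\varepsilon_i\ge\eta^5$. For each of these, it rounds $\varepsilon_i/(\pi\Lambda)$ to some $a_i\in\Gamma$, with error at most $1/N$. Appendix A.1 reduces the problem to finding $\tilde f$ with

$$\sum_{j=1}^{T_*}\frac{|f(j)-\tilde f(j)|}{j^2}\le\xi,\qquad\text{where } f(j)=\prod_i\cos(\pi a_ij).\tag{4}$$

Let $\langle x\rangle\in(-\frac12,\frac12]$ be the representative of $x$ modulo one, and put

$$M=\lceil\log_2N\rceil,\qquad \tau=1/\lceil\Psi^{1/2}\rceil,\qquad \nu=\lfloor1/(3M\tau)\rfloor.$$

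The accountant holds a list $H$ of rounded entries, initially empty. A frequency $j\in\{1,\dots,T_*\}$ is *live* if $\sum_{b\in H}\langle bj\rangle^2\le M$. A value $a\in\Gamma$ is *quiet* if $|\langle aj\rangle|\le\tau$ at every live $j$.

An arriving value that is not quiet is appended to $H$. A quiet value is *absorbed*. For the multiset $D$ of absorbed values, the accountant retains $\sum_{a\in D}a$ and some of the power sums

$$\Sigma_r(j)=\sum_{a\in D}\langle aj\rangle^r .$$

To specify which, let $S_T$ be the set of live frequencies in $(T/2,T]$, for $T=1,2,4,\dots,T_*$. When $S_T$ is nonempty, let $k_T$ be the least integer $k\ge2$ such that

$$|S_T|\,\nu^{1-k}/T^2\le\xi/(8M).\tag{5}$$

For each $1\le r\le k_T$, form the matrix $(\langle aj\rangle^r)$ with a row for every quiet $a$ and a column for every $j\in S_T$. Store $\Sigma_r(j)$ only at the columns of its lexicographically first column basis. The matrices depend only on $H$, so the stored values determine $\Sigma_r$ throughout $S_T$.

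When $H$ grows, the live set shrinks, the quiet set grows, and no $k_T$ increases. The old state therefore determines every number in the new state exactly. Repeated changes of basis introduce no error.

Appendix A.2 shows that $H$ stays short. It also shows that a block of high rank contains few live frequencies, so (5) assigns it a low degree. This tradeoff is what permits the use of (3).

### 5.2 Short substitute ledgers

The summary can itself be a ledger, with repeated entries stored by their multiplicities.

**Corollary 4 (Ledger sparsification).** *Fix $V>0$. For every ledger of weight at most $V$, there is a ledger with at most $\Psi^{1+o(1)}$ distinct entries whose profile is within $\eta$ at every threshold. The exponent $1$ cannot be lowered.*

The proof in Appendix A.7 applies the exchange argument of Eisenbrand & Shmonin (2006) to the stored sums. It establishes existence; we do not claim that the substitute can be found efficiently.

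## 6 LEDGERS THAT CANNOT BE COMPRESSED

Take the nonnegative integer vectors in $d$ dimensions whose coordinates sum to an even number $k$. A subset of them defines a random signed sum, and the $k$th cumulants of that sum determine the subset. Reading each vector as the digits of an integer turns it into one privacy parameter. This gives $2^K$ pure DP ledgers, with $K$ nearly $\Psi$, whose profiles are pairwise much more than $\eta$ apart (Lemma 12).

Distinct profiles must still lead to distinct decisions under the given cap. If the cap is not two-output, its profile has a point above $(1-x)_+$ where a parabola touches it from below. A three-output request can move any chosen threshold of the spend to that point while leaving slack elsewhere (Lemma 11). Under an approximate DP cap, one more standard entry suffices.

**Theorem 5 (Memory for optimal composition).** *Fix $\varepsilon>0$ and $0<\delta<1$. Suppose a randomized one-pass algorithm reads entries $R_{\varepsilon_i,\delta_i}$ and distinguishes, with probability at least $2/3$, products that are $(\varepsilon,\delta)$-DP from products that are not $(\varepsilon,\delta+\eta)$-DP. Then it retains at least $\Psi^{1-o(1)}$ bits. This holds for streams of length at most $\Psi$ in which only the last entry has $\delta_i>0$.*

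Theorem 3 matches this bound up to the additive $O(\log n)$ term, since a ledger whose weight exceeds a constant determined by the cap can be rejected (Appendix A.5).

## 7 CONCLUSION

After any history of $(\varepsilon_i,\delta_i)$ and Gaussian releases, $\Psi^{1+o(1)}$ bits preserve all admission decisions to tolerance $\eta$. This is optimal for every cap outside the two-output class. The failure of a universal residual thus costs more than polylogarithmically many bits, but fewer than any power of $1/\eta$.

These results are asymptotic. The lower-order factors are large, and the accountant's time and scratch space are polynomial in $1/\eta$. Proposition 2 shows that some restriction on the entries is necessary. Which other mechanism families admit subpolynomial budgets, including subsampled Gaussians, is left open.

## A COMPLETE PROOFS

Throughout, $\eta$ is sufficiently small. We use $M=\Theta(\lambda)$, $\nu=\Psi^{1/2+o(1)}$ and $(\log\Psi)^2=2\lambda\log\varphi$. Euler's product for the cosine gives, for $|x|<1/2$,

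$$-\log\cos\pi x=\sum_{r\ge1}c_rx^{2r},\qquad c_r=\frac{4^r}{r}\sum_{i\ge1}(2i-1)^{-2r}.\tag{A.1}$$

Thus $0<c_r\le2\cdot4^r$ and $c_1\ge4$. In particular, $|\cos\pi x|\le e^{-4\langle x\rangle^2}$ for all real $x$.

### A.1 From profiles to cosine products

Put $F(j)=\mathbb E\cos(jX/\Lambda)=e^{-\mu^2j^2/(2\Lambda^2)}\prod_i\cos(\varepsilon_ij/\Lambda)$.

**Lemma 6.** *For a ledger of bounded weight, suppose*

$$|\tilde\alpha-\alpha|=O(\eta^2),\qquad \sum_{j=1}^{T_*}|\tilde F(j)-F(j)|/j^2=O(\xi).$$

*Then $\tilde\alpha$ and $\tilde F$ determine a function $\tilde h$ with $\sup|\tilde h-h_C|=o(\eta)$.*

*Proof.* The periodized kernel of (2) has the absolutely convergent Fourier series

$$\sum_{l\in\mathbb Z}e^{-|y+2\pi\Lambda l|/2}=\sum_{j\in\mathbb Z}w_je^{\mathrm ijy/\Lambda},\qquad w_j=\frac{\Lambda}{2\pi(j^2+\Lambda^2/4)}.$$

Taking $y=0$ shows that $\sum w_j\le2$. Now take $y=X-u$. Bound the terms with $l>0$ using $|z|\ge z$, and those with $l<0$ using $|z|\ge-z$. Since $X$ is symmetric and $\alpha\mathbb Ee^{\pm X/2}\le1$, (2) gives

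$$\Big|1-h_C(e^u)-\alpha e^{u/2}\sum_{j\in\mathbb Z}w_jF(j)\cos\frac{ju}\Lambda\Big|\le\frac{1+e^u}{e^{\pi\Lambda}-1}.\tag{A.2}$$

Let $U=\lambda^{3/4}$. For $u\le U$, the right side is $o(\eta)$. Define

$$\tilde h(e^u)=1-\tilde\alpha e^{u/2}\Big(w_0+2\sum_{j=1}^{T_*}w_j\tilde F(j)\cos\frac{ju}{\Lambda}\Big).$$

Because $w_j\le\Lambda/j^2$ for $j\ne0$, truncation and approximation add error $O(e^{U/2}\Lambda(\xi+\eta^2))=o(\eta)$.

Set $\tilde h(0)=1$, and $\tilde h(e^u)=\tilde h(e^U)$ for $u>U$. For such $u$, weight at most $V$, and $t=\lambda^{1/3}$,

$$0\le h_C(e^U)-h_C(e^u)\le\Pr\nolimits_P(U<L_C<\infty)\le e^{-tU}\mathbb Ee^{(t+1/2)X}\le e^{V(t+1/2)^2/2-tU}.$$

This is $o(\eta)$ because $tU=\lambda^{13/12}$. □

The rounding in Section 5.1 satisfies

$$F(j)=e^{-vj^2/(2\Lambda^2)}f(j)+O(\eta^2),\qquad 1\le j\le T_*.\tag{A.3}$$

Indeed, all factors lie in $[-1,1]$, so their errors add. Since $|\cos x-e^{-x^2/2}|\le x^4$, entries below $\eta^5$ contribute at most $T_*^4\eta^{10}V=O(\eta^2)$. The others contribute at most $V\eta^{-10}\pi T_*/N=O(\eta^2)$. Replacing $v$ by a nonnegative number within $\eta^6$ preserves (A.3).

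### A.2 Proof of Theorem 3

**Lemma 7.** *At all times, $|H|\le M^3/\tau^2$.*

*Proof.* For the analysis, distribute $H$ among $M^2/\tau^2$ bins so that the subset sums within each bin are distinct modulo one. Only $N$ residues are available, so each bin has at most $M$ members. It suffices to show that a value that is not quiet can be added to some bin.

Suppose $a$ can be added to none. For each bin, $a$ is then congruent modulo one to a combination of its members with coefficients in $\{-1,0,1\}$. The triangle inequality and Cauchy–Schwarz give

$$\langle aj\rangle^2\le M\sum_{b\text{ in the bin}}\langle bj\rangle^2 .$$

Summing over the bins at a live $j$ yields $(M^2/\tau^2)\langle aj\rangle^2\le M^2$. Hence $a$ is quiet. □

**Lemma 8.** *Let $S_T$ be nonempty, and let $d$ be the rank of the matrix $(\langle aj\rangle)$ over quiet $a$ and $j\in S_T$. Then $d<M$ and $|S_T|\,\nu^d\le T/\tau$.*

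*Proof.* Write $z_j$ for column $j$. For integers $n_j$,

$$\sum n_jj=0\ \text{ and }\ \sum|n_j|<1/\tau\quad\Longrightarrow\quad\sum n_jz_j=0,\tag{A.4}$$

because each coordinate of the last sum is an integer of absolute value below one.

If $M$ columns were independent, (A.4) would make the $2^M$ subset sums of their frequencies distinct. These sums lie in $[0,MT]$, whereas $2^M\ge N>MT_*+1$. Hence $d<M$.

The second claim is trivial when $d=0$. Otherwise choose columns $z_{j_1},\dots,z_{j_d}$ spanning the largest $d$-dimensional volume. By Cramer's rule, every column has coordinates in $[-1,1]$ in this basis. Consider the integers

$$j+3\sum_{i=1}^dn_ij_i,\qquad j\in S_T,\quad n_i\in\{0,\dots,\nu-1\}.$$

Since $2+3(\nu-1)d<1/\tau$, they lie in $[1,T/\tau]$, and (A.4) applies to any equality between two of them. Such an equality gives $z_j-z_{j'}=3\sum(n_i'-n_i)z_{j_i}$. Comparing coordinates yields $3|n_i-n_i'|\le2$, so $n_i=n_i'$ for every $i$ and then $j=j'$. All $|S_T|\nu^d$ integers are therefore distinct. □

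**Lemma 9.** *For any multiset $D$ of quiet values, $H$ and the stored sums determine a function $\tilde f$ satisfying (4) for the cosine product over $H$ and $D$.*

*Proof.* If $j$ is not live, set $\tilde f(j)=0$. There $|f(j)|\le e^{-4M}$, so these frequencies contribute at most $2e^{-4M}\le\xi/2$ to (4).

For $j\in S_T$, use $\cos\pi x=(-1)^{x-\langle x\rangle}\cos\pi\langle x\rangle$ and (A.1) to write

$$f(j)=(-1)^{j\sum_{a\in D}a-\Sigma_1(j)}\prod_{b\in H}\cos(\pi bj)\;\exp\Big(-\sum_{r\ge1}c_r\Sigma_{2r}(j)\Big).$$

Define $\tilde f(j)$ by keeping the terms with $2r\le k=k_T$. The retained terms sum to at least $4\Sigma_2(j)$. The omitted terms are nonnegative, and their sum is at most

$$8\Sigma_2(j)\sum_{2r>k}(2\tau)^{2r-2}\le16\Sigma_2(j)(2\tau)^{k-1}.$$

Since $16ye^{-4y}\le2$ for $y\ge0$,

$$|f(j)-\tilde f(j)|\le2(2\tau)^{k-1}\le\nu^{1-k}.$$

By (5), the block contributes at most $4|S_T|\nu^{1-k}/T^2\le\xi/(2M)$ to (4). There are at most $M$ blocks. □

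*Proof of Theorem 3.* Lemma 9, (A.3) and Lemma 6 give the accuracy. The three running values need $O(\log(n/\eta))$ bits, and are rounded to $O(\lambda)$ bits on output. The sum of absorbed values needs $O(\lambda)$ bits. By Lemma 7, $H$ occupies $\Psi^{1+o(1)}$ bits.

Consider a nonempty block with rank $d$ and degree $k=k_T$. Expanding in monomials shows that the entrywise $r$th power of a rank-$d$ matrix has rank at most $\binom{d+r-1}{r}$. The block therefore stores at most $\binom{k+d}{k}$ numbers. If $k=2$, this is $O(M^2)$.

If $k>2$, minimality in (5) and Lemma 8 give

$$\frac{\xi}{8M}\,\nu^{k-2}<\frac{|S_T|}{T^2}\le\Big(\frac{|S_T|}{T}\Big)^2\le\tau^{-2}\nu^{-2d}.$$

Thus $\nu^{k+2d}\le e^{(1+o(1))\lambda}$, so $k+2d\le(2+o(1))\lambda/\log\Psi$. By (3),

$$\binom{k+d}{k}\le\exp\Big((2+o(1))\frac{\lambda\log\varphi}{\log\Psi}\Big)=\Psi^{1+o(1)}.$$

Each $N^r\Sigma_r(j)$ is an integer of magnitude at most $V\eta^{-10}N^k$, and takes $\lambda^{O(1)}$ bits. Summing over at most $M$ blocks proves the memory bound. An update performs exact linear algebra on matrices with $\eta^{-O(1)}$ rational entries of $\lambda^{O(1)}$ bits each, which proves the time bound. □

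### A.3 Turning profile differences into decisions

Let $0<\gamma\le\zeta\le1/10$. Call a spend *$(\gamma,\kappa,\zeta)$-fine* if, under both hypotheses, its loss lies in $\gamma\mathbb Z\cap[-\zeta,\zeta]$, and each loss value has $Q$-probability at most $\kappa$. Its profile is $\sum_zQ(z)(z-x)_+$, where $z$ ranges over its likelihood ratios.

A *cell* is an interval $[e^{\gamma i},e^{\gamma(i+1)}]\subseteq[e^{-2\zeta},e^{2\zeta}]$ with $i\in\mathbb Z$. Each cell has length at least $\gamma/2$. Its two *test points* lie one quarter and three quarters of the way along it.

**Lemma 10.** *Suppose two fine spends give some loss value $Q$-probabilities that differ by at least $J$. Then their profiles differ by at least $J\gamma/16$ at some test point.*

*Proof.* The slope of the profile difference jumps by at least $J$ in magnitude at the corresponding likelihood ratio. On one adjacent cell, the slope has magnitude at least $J/2$. The values of the difference at that cell's test points are then at least $J\gamma/8$ apart. □

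**Lemma 11.** *If $B$ is not two-output, there are $\zeta_B,c_B>0$ such that the following holds for $\zeta\le\zeta_B$. Every fine spend lies below $B$. For two spends as in Lemma 10, some three-output request is feasible with one of them, while its product with the other exceeds $h_B$ somewhere by at least $c_BJ\gamma^2/\kappa$.*

*Proof.* **A contact point.** The set where $h_B(x)>(1-x)_+$ is the open interval between the essential extremes of the likelihood ratio of $B$, taken in $[0,\infty]$ under $P+Q$. This interval contains $1$. A fine spend has profile at most $(1-x)_++\zeta$, and equal to $(1-x)_+$ outside $[e^{-\zeta},e^\zeta]$. It therefore lies below $B$ for small $\zeta$.

On $(0,\infty)$, the distributional second derivative of $h_B$ is the $Q$-law of the likelihood ratio. If $h_B$ were affine on the interval above, the ratio would take only its extreme values and $B$ would be two-output. So $h_B$ is not affine on some compact subinterval.

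For small $c>0$, the function $h_B(x)-cx^2$ falls strictly below its chord somewhere on that subinterval. Let $x_0$ minimize its difference from the chord. Then $x_0$ is interior, and there is a line $g(x)=p_0-q_0x$ with

$$g(x_0)=h_B(x_0),\qquad h_B(x)\ge g(x)+c(x-x_0)^2\ \text{ near }x_0.\tag{A.5}$$

Convexity gives $h_B>g$ on $[0,\infty)\setminus\{x_0\}$. Evaluating at zero gives $p_0<1$, and monotonicity of $h_B$ gives $q_0>0$. Since $g(x_0)>(1-x_0)_+$, we also have $q_0<p_0$.

The experiment $((p_0,1-p_0),(q_0,1-q_0))$ has profile $h_0=\max\{(1-x)_+,g\}$, with kinks

$$x_-=\frac{1-p_0}{1-q_0}<x_0<x_+=\frac{p_0}{q_0}.$$

Fix a closed interval $I\subset(x_-,x_+)$ around $x_0$ on which (A.5) holds. By continuity, there is a closed neighborhood $I'$ of $[x_-,x_+]$ such that $h_B-h_0$ is bounded below by a positive constant on $I'\setminus I$. All these choices depend only on $B$.

**The request.** By Lemma 10, name the spends $C,C'$ so that $h_{C'}(y)-h_C(y)\ge J\gamma/16$ at a test point $y$. The tangent to $h_C$ at $y$ is $p_1-q_1x$, where $p_1,q_1\in[0,1]$ are the probabilities, under the two hypotheses, that the ratio exceeds $y$. The $i$th ratio on either side of $y$ is at distance at least $i\gamma/8$. Hence at most $8|x-y|/\gamma$ ratios lie between $x$ and $y$, and

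$$h_C(x)-(p_1-q_1x)\le8\kappa(x-y)^2/\gamma.\tag{A.6}$$

Put $t=y/x_0$ and $w=c\gamma/(8\kappa t^2)$. There are at most $3\zeta/\gamma$ loss values, so $\gamma/\kappa\le3\zeta$ and $w=O(\zeta)$. Let the three outputs of $R$ have $(P,Q)$-probabilities

$$(w,\ wt),\qquad (p_0-wp_1,\ q_0-wtq_1),\qquad \big(1-p_0-w(1-p_1),\ 1-q_0-wt(1-q_1)\big).$$

For small $\zeta$, these are positive and define an experiment. As $\zeta\to0$, their ratios tend to $x_0$, $x_+$ and $x_-$.

Apply (1) with $x\in I$ and $E\in\{C,C'\}$. For small $\zeta$, the second output evaluates $h_E$ below $e^{-\zeta}$, where $h_E(z)=1-z$. The third evaluates it above $e^\zeta$, where it vanishes. Therefore

$$h_{E\otimes R}(x)=g(x)+w\big(h_E(tx)-p_1+q_1tx\big).\tag{A.7}$$

By (A.5) and (A.6), $h_{C\otimes R}\le h_B$ on $I$. On $I'\setminus I$, we have $h_{C\otimes R}=h_0+O(\zeta)\le h_B$. All ratios of $C\otimes R$ lie in $I'$, so outside $I'$ its profile is $(1-x)_+\le h_B$. Thus $C\otimes R\preceq_{\mathrm B}B$.

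Finally, (A.7) gives $h_{C'\otimes R}(x_0)\ge h_B(x_0)+wJ\gamma/16$. Since $t\le2/x_0$, this is the claimed excess. □

### A.4 The hard ledgers

**Lemma 12.** *Fix $0<\omega<1$. There are $2^K$ pure DP ledgers, each with at most $\Psi$ entries, where $K=\Psi^{\omega+o(1)}$. Their spends are $(\gamma,\kappa,1/\lambda)$-fine, and every two satisfy the hypothesis of Lemma 10, with*

$$J\gamma\ge\eta^{\omega^2+o(1)},\qquad \gamma/\kappa=\eta^{o(1)},\qquad 1/\gamma\le\eta^{-O(1)}.$$

*Proof.* Choose

$$d=\Big\lfloor\frac{\omega\log\Psi}{(2+\varphi)\log\varphi}\Big\rfloor,\qquad k=2\lfloor\varphi d/2\rfloor,\qquad \mathcal M=\Big\{m\in\mathbb Z_{\ge0}^d:\sum_im_i=k\Big\}.$$

Let $K=|\mathcal M|=\binom{k+d-1}{k}$. We have $(k+d)/k\to\varphi$ and $(k+d)/d\to\varphi^2$. Stirling's formula gives $\log K=(1+o(1))(k+2d)\log\varphi$, and hence

$$K=\Psi^{\omega+o(1)},\qquad K^{-d-k/2}=\eta^{\omega^2+o(1)}.\tag{A.8}$$

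Both $k$ and $d$ are $\Theta(\sqrt\lambda)$. Factors $K^{O(1)}$ and $\lambda^{O(k+d)}$ are therefore $e^{o(\lambda)}$.

For $A\subseteq\mathcal M$, let $\mathcal L_A$ list the members of $A$ together with $K$ copies of each unit vector. Let $Y_A$ be the sum of this list with independent uniform signs.

**Moments determine the subset.** Suppose $Y_A$ and $Y_{A'}$ have the same mixed moments through degree $k$. The $k$th cumulant of $u\cdot Y_A$ is $\sum_{m\in\mathcal L_A}(u\cdot m)^k$ times the $k$th cumulant of a uniform sign. The latter is nonzero by (A.1), since $k$ is even. Comparing coefficients in $u$ shows that every homogeneous polynomial of degree $k$ has the same sum over $A$ and $A'$.

For $m\in\mathcal M$, the polynomial

$$y\mapsto\prod_{i=1}^d\prod_{l=0}^{m_i-1}\big(ky_i-l(y_1+\dots+y_d)\big)$$

is homogeneous of degree $k$. On $\mathcal M$, it is nonzero exactly when $y_i\ge m_i$ for all $i$, that is, at $y=m$. Hence $A=A'$.

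All mixed moments are integers, since a monomial in independent signs has mean zero or one. For $A\ne A'$, some moment of degree at most $k$ therefore differs by at least one.

**A point probability differs.** Put $b=\lceil\lambda^2\sqrt K\rceil$ and $W=2b+1$. In each coordinate, the squared coefficients sum to at most $2Kk^2$. Hoeffding's inequality gives

$$\Pr\big(Y_A\notin[-b,b]^d\big)\le2d\,e^{-\lambda^4/(4k^2)}\le e^{-\lambda^2}.$$

Monomials of degree at most $k$ in $Y_A$ are bounded by $(K(k+1))^k=e^{O(\lambda)}$. Points outside the box thus contribute $o(1)$ to the moments. Inside it, the monomials are bounded by $b^k$. At one of its $W^d$ points, the probabilities for $A$ and $A'$ must differ by at least $b^{-k}W^{-d}/2$.

Conditionally on the signs attached to $A$, the coordinates are independent shifted $K$-step simple random walks. Every atom of $Y_A$ consequently has mass at most $K^{-d/2}$.

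The linear map $\iota(y)=\sum_iy_iW^{i-1}$ is injective on the integer points of the box. Let $\pi_A$ be the probability mass function of $\iota(Y_A)$. The tail $e^{-\lambda^2}$ is negligible in both preceding estimates, so

$$\|\pi_A\|_\infty\le2K^{-d/2},\qquad \|\pi_A-\pi_{A'}\|_\infty\ge K^{-(k+d)/2}e^{-o(\lambda)}.\tag{A.9}$$

**Passing to privacy losses.** Put $N_0=K(k+d)W^{d-1}=K^{d/2}e^{o(\lambda)}$, which bounds $\sum_{m\in\mathcal L_A}\iota(m)$. Set $\gamma=1/(\lambda N_0)$. The ledger for $A$ has entries $R_{\gamma\iota(m)}$ for $m\in\mathcal L_A$. There are at most $K(d+1)\le\Psi$ of them.

Its loss values are $\gamma i$ with $|i|\le N_0$, and they have $Q$-probabilities

$$Q_A(i)=\alpha_Ae^{-\gamma i/2}\pi_A(i),\qquad \tfrac12\le\alpha_A\le1.$$

The spend is therefore fine with $\kappa=4K^{-d/2}$ and $\zeta=1/\lambda$.

Let $J=\|Q_A-Q_{A'}\|_\infty$. Then $\|\alpha_A\pi_A-\alpha_{A'}\pi_{A'}\|_\infty\le2J$. Summing over $i$ gives $|\alpha_A-\alpha_{A'}|\le2J(2N_0+1)$. Consequently,

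$$\tfrac12\|\pi_A-\pi_{A'}\|_\infty\le2J+4J(2N_0+1)K^{-d/2}=Je^{o(\lambda)}.$$

By (A.9), $J\gamma\ge K^{-d-k/2}e^{-o(\lambda)}$, uniformly over pairs. The claims now follow from (A.8) and the definitions of $\gamma$ and $\kappa$. □

### A.5 Proof of Theorem 1

*Proof.* **Upper bound.** If $B$ is not two-output, its laws are not mutually singular, so $h_B(1)<1$. For $C\preceq_{\mathrm B}B$, (2) gives

$$e^{-\rho}\ge1-h_C(1)\ge1-h_B(1).$$

This bounds $\rho$, and hence each $\varepsilon_i$. The ratio $\varepsilon^2/\log\cosh(\varepsilon/2)$ is bounded on bounded intervals, so a bound on $\rho$ also bounds the weight.

Encode the ledger by Theorem 3, and accept $R$ exactly when

$$\mathbb E_P\big[\tilde h(xe^{-L_R})\big]\le h_B(x)+\eta/2\qquad\text{for all }x>0.$$

By (1), the left side is within $\eta/2$ of $h_{C\otimes R}(x)$. Both requirements of an $\eta$-budget follow.

**Lower bound.** Apply Lemma 11 to two ledgers from Lemma 12. Both lie below $B$. Some three-output request is feasible with one, and with the other exceeds the cap by at least $\eta^{\omega^2+o(1)}>\eta$. The two ledgers must receive different strings. Thus $\operatorname{bits}_B(\eta)\ge K=\Psi^{\omega+o(1)}$ for every $\omega<1$.

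**Two-output caps.** If $B$ reveals the hypothesis completely, accept every request. Otherwise let its loss values be $\ell_-\le0\le\ell_+$, at least one of which is finite. The profile $h_B$ is affine on $(e^{\ell_-},e^{\ell_+})$ and equals $(1-x)_+$ elsewhere. The latter fact forces every experiment below $B$ to have loss in $[\ell_-,\ell_+]$ under both hypotheses.

A feasible ledger therefore has $\mu=0$ and all $\delta_i=0$, and $s=\sum\varepsilon_i$ is bounded in terms of $B$. Store some $\tilde s\in[s-\eta,s]$ in $O(\lambda)$ bits. Accept $R$ when its loss lies in $[\ell_-+\tilde s,\ell_+-\tilde s]$ under both hypotheses. Every feasible request passes, because $L_C$ takes both values $\pm s$.

For an accepted request, the loss of $C\otimes R$ lies in $[\ell_--\eta,\ell_++\eta]$. The function $h_{C\otimes R}(x)-(1-x)_+$ vanishes when $\log x$ is outside that range. It is 1-Lipschitz in $\log x$, being a difference of two nonincreasing 1-Lipschitz functions. Hence $h_{C\otimes R}\le h_B+\eta$ outside $(e^{\ell_-},e^{\ell_+})$. For finite $\ell_+$, convexity extends the inequality inside. For $\ell_+=\infty$, monotonicity does so, since $h_B$ is constant there. □

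### A.6 Proof of Proposition 2

*Proof.* Fix $\zeta=\min(\zeta_B,1/10)$, let $K$ be even, and put $\gamma=\zeta/K$. For each $A\subset\{1,\dots,K\}$ of size $K/2$, consider the spend that publishes a uniform $i\in A$ and then runs $R_{\gamma i}$. It is fine with $\kappa=2/K$.

For $1\le i\le K$, the loss $-\gamma i$ has $Q$-probability at least $1/K$ if $i\in A$, and zero otherwise. Lemma 11 separates any two of these spends by $c_B\zeta^2/(2K^2)$. This exceeds $\eta$ for a suitable $K=\Theta(\eta^{-1/2})$. At least $\log_2\binom K{K/2}=\Omega(K)$ bits are needed. □

### A.7 Proof of Corollary 4

*Proof.* Run the accountant and fix its final list $H$. Assign to each quiet $a$ the integer vector with coordinates

$$1,\qquad Na,\qquad \lfloor N\log\cosh(\pi\Lambda a/2)\rfloor,\qquad N^r\langle aj\rangle^r\ \text{ for each stored pair }(r,j).$$

By the count in Appendix A.2, sums of at most $V\eta^{-10}$ such vectors take fewer than $2^s$ values, for an integer $s\le\Psi^{1+o(1)}$.

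Among multisets of quiet values with the same vector sum as $D$, choose $D'$ with the fewest distinct values. The first coordinate gives $|D'|=|D|$. If $D'$ had at least $s$ distinct values, two different subsets of those values would have equal vector sums. After deleting common members, the subsets are disjoint and have the same positive size. Repeatedly replacing one by the other eventually removes a value from $D'$ and introduces no new one. This contradicts minimality.

Form the ledger consisting of $G_{\sqrt v}$, $R_{0,1-\theta}$, and $R_{\pi\Lambda a}$ for each $a$ in $H$ or $D'$, with multiplicity. It has the original $\theta$. Its value of $\rho$ differs from the original by $O(\eta^{10}+\eta^{-10}\Lambda/N)=O(\eta^2)$, so its weight is bounded. Lemma 9 gives the same $\tilde f$ for $D$ and $D'$. By Lemma 6, both profiles are within $o(\eta)$ of the same $\tilde h$.

Conversely, suppose $m\ge1$ distinct entries always suffice. The ledgers of Lemma 12 have weight $o(1)$. By Lemma 10, their profiles are pairwise at least $\eta^{\omega^2+o(1)}$ apart. Their substitutes satisfy $h(1)\le1/2$, and so have bounded weight by the argument in Appendix A.5.

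Each substitute's profile is determined within $o(\eta)$ by $O(m\lambda)$ bits: record $\alpha$, $v$, and the rounded values with their multiplicities, and apply (A.3) and Lemma 6. These $2^K$ descriptions must be distinct. Thus $m\ge\Psi^{\omega+o(1)}$ for every $\omega<1$. □

### A.8 Proof of Theorem 5

*Proof.* Use the ledgers of Lemma 12 as prefixes, padded with copies of $R_0$ to length $K(d+1)\le\Psi-1$. The possible last entries are $R_{\varepsilon',\delta'}$, where $\varepsilon'=\varepsilon-\log y>0$ for a test point $y$ and $\delta'\in[0,\delta]$ is a multiple of $\eta$. There are at most $\eta^{-O(1)}$ such entries.

Write $p=e^{\varepsilon'}/(1+e^{\varepsilon'})\ge1/2$. Each prefix has $h_C(e^{2\varepsilon}/y)=0$, so (1) gives

$$h_{C\otimes R_{\varepsilon',\delta'}}(e^\varepsilon)=\delta'+(1-\delta')\,p\,h_C(y).\tag{A.10}$$

The product is symmetric in its hypotheses, so (A.10) is its optimal DP parameter at $\varepsilon$.

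For two different prefixes, Lemma 10 gives a test point with $h_{C'}(y)-h_C(y)\ge\Delta=\eta^{\omega^2+o(1)}$, after naming them suitably. Since $h_C(y)=o(1)$, there is a largest allowed $\delta'$ for which (A.10) is at most $\delta$. The value then exceeds $\delta-\eta$. With $C'$ in place of $C$, it exceeds

$$\delta-\eta+(1-\delta)\Delta/2>\delta+\eta.$$

Every two prefixes therefore require opposite answers on some last entry.

Suppose the algorithm retains $s$ bits. Run $O(\lambda)$ independent copies and take the majority. By a union bound, for each prefix the majority is correct on all last entries satisfying the promise with probability at least $1/2$. Some fixed choice of the randomness achieves this for at least $2^{K-1}$ prefixes. Those prefixes must leave the copies in distinct joint states. Hence $O(\lambda)\,s\ge K-1$, so $s\ge\Psi^{\omega+o(1)}$ for every $\omega<1$. □
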